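\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Worst-Case Hardness and a Conditioning Threshold for Adaptive Observation of Physical States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The computational cost of reconstructing the physical state of a linear time-invariant system with unknown physical parameters is studied. The systems have one input and one output and depend affinely on parameters from a box. They are stable, controllable, observable and globally identifiable, and their size and all the associated constants are bounded by a number $\Lambda$. Let $\kappa$ be the global condition number of the map from the parameters to the impulse response. It is proved that: (\emph{i}) for each fixed $\varepsilon>0$, a randomized polynomial-time observer for all such systems with $\kappa\le1+\varepsilon$ exists if and only if $\mathrm{NP}=\mathrm{RP}$, although the data are noise-free and a relative error of $50\%$ is tolerated; (\emph{ii}) unlimited offline design does not help unless products of two primes can be factored by polynomial-size circuits; (\emph{iii}) for $\kappa\le1+c_0/\ln^2\Lambda$ a gradient observer driven by the step response converges exponentially and runs in polynomial time, whereas under the randomized exponential time hypothesis no polynomial-time observer exists once $(\kappa-1)\ln^2\Lambda$ may tend to infinity. For smooth non-affine models that are accessed only by evaluation, an unconditional exponential lower bound is obtained. All lower bounds concern the worst case.
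\end{abstract}

\section{Introduction}
Classical adaptive observers \cite{CL,Kr} estimate the coefficients of a transfer function and the state of its canonical realization. Monitoring and feedback usually call for the physical state instead. The two states differ by a similarity transformation that depends on the unknown physical parameters. Known ways to undo this transformation fall into two groups.

Methods of the first group use an inverse of the map from the physical parameters to identifiable quantities. Ljung and Glad \cite{LG} related global identifiability to the existence of a linear regression for the parameters. Afri \emph{et al.} \cite{Afri} reduced joint estimation to the left inversion of an injective map, and the solvability of parameter estimation-based observers is studied in \cite{Yi}. The starting point of this note is the observer of Glushchenko and Lastochkin \cite{GL}, extended in \cite{GL2,GL3}. It recovers the physical state exponentially fast, under finite excitation and without singularities, provided that a suitable factorization of the inverse map is known. Remark 2 of \cite{GL} points out that this hypothesis is not constructive.

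Methods of the second group need only the forward model. Exploration of the parameter set \cite{Tyukin} and banks of observers \cite{Meijer} have global guarantees, but the size of a grid is exponential in the number of parameters. Optimization-based grey-box identification \cite{PL,YLV} faces a nonconvex problem.

Hence a basic question remains. \emph{If the data determine the physical state uniquely and stably, can it be reconstructed at a cost polynomial in the size of the model?} Many control problems are NP-hard \cite{BT}, but the closest known results do not answer this question. They concern fitting a generator with no promise of identifiability \cite{CEW}, deciding whether a model is identifiable \cite{ZJ}, or systems whose data carry too little information \cite{TP}. Here these sources of difficulty are excluded by three assumptions:
\begin{enumerate}
\item[\textbf{A1.}] The system is stable, with a polynomially bounded transient.
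\item[\textbf{A2.}] The map from the parameters to the impulse response is bi-Lipschitz on the whole parameter box, with condition number $\kappa$.
\item[\textbf{A3.}] The controllability and observability Gramians have polynomially bounded inverses.
\end{enumerate}

Unless $\mathrm{NP}=\mathrm{RP}$, the answer is negative for every fixed $\kappa>1$, even for affine models. Moreover, under the randomized exponential time hypothesis, the order of $\kappa-1$ at which the problem becomes tractable is determined, and a plain gradient law attains it. The hard systems are obtained in four steps:
\begin{enumerate}
\item[\textbf{S1.}] The possible solutions of a search problem are encoded as almost orthogonal directions in the parameter space.
\item[\textbf{S2.}] The box is bent along the directions of the true solutions, so slowly that all distances are almost preserved.
\item[\textbf{S3.}] The bending is approximated by a small arithmetic formula, which is written down without knowing any solution.
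\item[\textbf{S4.}] The formula is hidden in the coordinates of a minimal affine system, so that its intermediate values do not reach the output.
\end{enumerate}

Several ingredients are borrowed. Logarithmic spirals and dyadic estimates for near-isometries go back to John \cite{John}; see \cite{Mat,Kal} for the high-dimensional theory. The use of list decoding to turn a hidden-direction example into an explicit hard instance follows Dobzinski and Vondr\'ak \cite{DV}. The decoding of tensor powers is a form of the XOR lemma \cite{GNW}. The conversion of formulas into matrix products is due to Ben-Or and Cleve \cite{BC}, and the link between injective maps and the class UP is classical \cite{GS}.

Section II states the problem and Section III collects the tools. The main results are in Section IV. Section V gives an example with an unconditional bound, and Section VI concludes. The proofs are in the Appendix.

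\textbf{Notation and Definitions.} The symbol $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm or the norm of $L^2(0,\infty)$, and $e_k$ is a coordinate vector. For $v,v'\in\R^d$ we write $\langle v,v'\rangle=v\T v'/d$. The function $\sgn$ acts entrywise, with $\sgn0=1$. Constants in $O(\cdot)$ are absolute. Circuits consist of NOT gates and binary AND gates. Parities, comparisons and sums of $s$ bits have circuits of depth $O(\log s)$. RP is randomized polynomial time with one-sided error. UP consists of the NP languages that have a verifier with at most one certificate for each input.

\begin{definition}\label{def:code}
Let $1/\delta$ be an integer. A \emph{$\delta$-code of cost $s$} is a map $c:\{0,1\}^N\to\{\pm1\}^d$ together with a list of circuits $\{\pm1\}^d\to\{0,1\}^N$, called \emph{guesses}, such that:
\begin{enumerate}
\item[(a)] $|\langle c(w),c(w')\rangle|\le\delta^3$ for $w\ne w'$;
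\item[(b)] if $v\in\{\pm1\}^d$ and $\langle v,c(w)\rangle\ge\delta/2$, then some guess maps $v$ to $w$;
\item[(c)] $N$, $d$, $1/\delta$ and the number of guesses are at most $s$, and $c$ and the guesses have circuits of depth at most $\log_2s$ that can be written down in time $s^{O(1)}$.
\end{enumerate}
\end{definition}

\begin{definition}
A polynomial in $\theta$ is \emph{tame of depth $h$} on a box if it is computed by a binary tree of additions and multiplications of depth at most $h$, the leaves of which are entries of $\theta$ or rational constants, and every node of which takes values in $[-1,1]$ on the box.
\end{definition}

\section{Problem Statement}
Consider the systems
\begin{equation}\label{plant}
\dot x=A(\theta)x+B(\theta)u,\quad y=C\T x,\qquad A(\theta)=A_0+\sum_{i=1}^m\theta_iA_i,\quad B(\theta)=B_0+\sum_{i=1}^m\theta_iB_i,
\end{equation}
with physical state $x\in\R^n$, scalar $u$ and $y$, and an unknown vector $\theta$ in a box $D_\theta\subset[-1,1]^m$ with nonempty interior. The impulse response is $g_\theta(t)=C\T e^{A(\theta)t}B(\theta)$. The \emph{model} is the known rational data $(A_i,B_i,C,D_\theta)$.

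Let $\Lambda\ge3$ be an integer. The model has \emph{scale} $\Lambda$ and \emph{condition number} at most $\kappa$ if its bit length and the norms of its matrices are at most $\Lambda$, and the following holds for all $\theta,\theta'\in D_\theta$.

\begin{assumption}
$\|e^{A(\theta)t}\|\le\Lambda e^{-t/\Lambda}$ for $t\ge0$.
\end{assumption}
\begin{assumption}
For some constant $\alpha\ge1/\Lambda$,
\begin{equation}\label{bilip}
\alpha|\theta-\theta'|\le\|g_\theta-g_{\theta'}\|\le\kappa\alpha|\theta-\theta'|.
\end{equation}
\end{assumption}
\begin{assumption}
The controllability and observability Gramians over $[0,\infty)$ are at least $I/\Lambda$.
\end{assumption}

The observer is tested on a single noise-free experiment:
\begin{equation}\label{test}
x(0)=0,\qquad u(t)=0\ \text{ for }t<1,\qquad u(t)=1\ \text{ for }t\ge1.
\end{equation}
An \emph{observer} is any randomized algorithm that receives the model and $\Lambda$ and may read samples of $y$ to any precision, at one operation per bit. It has \emph{exponent} $\beta$ on a class of models if the following holds for every model of the class and every $\theta\in D_\theta$. Using at most $\Lambda^\beta$ operations, it returns an integer time $t\in[\Lambda,\Lambda^\beta]$ and an estimate $\hat x(t)$, based on samples from $[0,t]$, such that with probability at least $2/3$
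\begin{equation}\label{goal}
|\hat x(t)-x(t)|\le\tfrac12|x(t)|.
\end{equation}
An observer with a finite exponent is called \emph{efficient}. An observer \emph{with offline design} also receives a string of at most $\Lambda^\beta$ bits that may depend on the model and $\Lambda$ in an arbitrary way. This string may hold the outcome of any symbolic computation, however long that computation takes.

The goal is to determine the values of $\kappa$ for which efficient observers exist.

\section{Preliminaries}
Two published results are used.
\begin{enumerate}
\item[\textbf{F1.}] (Isolation \cite{VV}.) A randomized polynomial-time procedure appends at most $N+1$ affine equations over $\mathbb F_2$ to a 3-CNF formula in $N$ variables. If the formula is satisfiable, the result has exactly one solution with probability at least a constant times $1/N$.
\item[\textbf{F2.}] (Expander codes \cite{SS}.) There are a constant $\mu\in(0,1/2)$ and polynomial-time constructible binary linear codes for $N$-bit messages, such that a circuit of depth $O(\log N)$ recovers the message from any word with at most a fraction $\mu$ of errors.
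\end{enumerate}
The \emph{randomized exponential time hypothesis} (rETH, cf. \cite{IP}) asserts that, for some $\sigma_0>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas in $N$ variables in time $2^{\sigma_0N}$ for all large $N$.

\begin{lemma}\label{lem:code}
(i) For each fixed $\delta$ there are $\delta$-codes of cost polynomial in $N$.

(ii) Let $r\ge4$ be an integer, $b=\lceil N/r\rceil$ and $\delta=2^{-\lfloor b/r\rfloor}$. For all $N$ that are large enough in terms of $r$, there is a $\delta$-code of cost $2^{O(b)}$.
\end{lemma}

The proof of Lemma \ref{lem:code} is given in the Appendix.

\section{Main Result}
Fix a $\delta$-code $c$ of cost $s$. Throughout, $1/\delta$ and $s$ exceed suitable absolute constants, and
\[
\lambda=1/\ln(1/\delta).
\]
Let a set $W\subset\{0,1\}^N$ and a map $f:\{0,1\}^N\to\{0,1\}^N$ be given by circuits of depth at most $\log_2s$, and let $f$ be injective on $W$. We build a model for which state observation amounts to finding $w\in W$ from $f(w)$.

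Put $m=2d$ and
\[
\theta=(v,p)\in D_\theta=[-1,1]^d\times[-\delta^2,\delta^2]^d,\qquad\theta_w=(c(w),0).
\]
Let $S$ be a standard smooth step function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\zeta=\sigma+\ii\rho$ with $|\sigma|\le1$ and $|\rho|\le\delta^2$ define
\begin{equation}\label{spiral}
\phi(\sigma)=\tfrac\pi2S(1+\lambda\ln|\sigma|),\qquad\chi(\sigma)=\sigma e^{\ii\phi(\sigma)},\qquad H(\zeta)=\chi(\sigma)+\ii\rho\chi'(\sigma)-\zeta,
\end{equation}
with $\phi(0)=0$. Then $H=0$ for $|\sigma|\le\delta$, and $H(1)=\ii-1$. For $a,a'\in[-1,1]^d$ let
\[
\Psi_H(\theta;a,a')=\big(\operatorname{Re}H(\zeta)\,a,\ \operatorname{Im}H(\zeta)\,a'\big),\qquad\zeta=\langle v,a\rangle+\ii\langle p,a'\rangle .
\]
The bending of the box is
\begin{equation}\label{F}
F(\theta)=\theta+\sum_{w\in W}\Psi_H\big(\theta;c(w),c(f(w))\big).
\end{equation}

\begin{lemma}\label{lem:bend}
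For all $\theta,\theta'\in D_\theta$ and $w\in W$,
\[
|F(\theta)-F(\theta')|=(1+O(\lambda^2))|\theta-\theta'|,\qquad F(\theta_w)=\big(0,c(f(w))\big).
\]
\end{lemma}

Thus $F$ is almost an isometry, while its value at $\theta_w$ shows nothing but $f(w)$. The sum \eqref{F} may be exponentially long, and it runs over an unknown set. However, the terms that are nonzero at a given $\theta$ can be decoded from $\theta$ itself.

\begin{lemma}\label{lem:poly}
In time $s^{O(1)}$ one can construct a number $K=s^{O(1)}$ and a vector $P=(P_1,\dots,P_m)$ of tame polynomials of depth $O(\log s)$ such that $KP-F$ is $\delta$-Lipschitz on $D_\theta$, and $KP(\theta_w)=F(\theta_w)$ exactly for all $w\in W$.
\end{lemma}

\begin{lemma}\label{lem:real}
In time $s^{O(1)}$ one can construct a model \eqref{plant} of scale $\Lambda$, where $s\le\Lambda\le s^{O(1)}$, and with condition number $1+O(\lambda^2)$, such that:
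\begin{enumerate}
\item[(a)] for $\theta=\theta_w$, $w\in W$, the exact transfer function and the samples of $y$ and of the canonical-form state are computable from $f(w)$, in time polynomial in $s$, the sampling time and the number of bits;
\item[(b)] for $\theta=\theta_w$, any estimate that satisfies \eqref{goal} at some $t\ge\Lambda$ yields, in polynomial time, a list that contains $w$;
\item[(c)] some $m$ coefficients of the numerator of the transfer function form an injective map on $D_\theta$ with an everywhere nonsingular Jacobian.
\end{enumerate}
\end{lemma}

The proofs of Lemmas \ref{lem:bend}--\ref{lem:real} are given in the Appendix. They lead to the first main result.

\begin{theorem}\label{th:np}
Fix $\varepsilon>0$ and consider the models \eqref{plant} that satisfy Assumptions 1--3 with $\kappa\le1+\varepsilon$.
\begin{enumerate}
\item[(i)] An efficient observer for this class exists if and only if $\mathrm{NP}=\mathrm{RP}$.
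\item[(ii)] If an efficient observer with offline design exists for this class, then every language in $\mathrm{UP}$ has polynomial-size circuits, and so does the factoring of products of two primes.
\end{enumerate}
\end{theorem}

To find where the hardness stops, consider the following observer at integer times $t\ge1$:
\begin{equation}\label{obs}
\begin{gathered}
\hat\theta(t+1)=\Pi\Big[\hat\theta(t)-\gamma\int_0^\infty\nabla_\theta g_{\hat\theta(t)}(\tau)\big(g_{\hat\theta(t)}(\tau)-\hat g_t(\tau)\big)d\tau\Big],\\
\hat x(t)=\int_0^te^{A(\hat\theta(t))(t-\tau)}B(\hat\theta(t))u(\tau)\,d\tau .
\end{gathered}
\end{equation}
Here $\Pi$ is the projection onto $D_\theta$, the point $\hat\theta(1)\in D_\theta$ is arbitrary, and $1/8\le\gamma\alpha^2\le1/4$. The measured impulse response is $\hat g_t(\tau)=\dot y(1+\tau)$ for $\tau<t-1$, and zero afterwards. Integration by parts removes the derivative of $y$ from \eqref{obs}.

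\begin{theorem}\label{th:thr}
Consider the models \eqref{plant} that satisfy Assumptions 1--3.
\begin{enumerate}
\item[(i)] There is an absolute constant $c_0>0$ such that, if $\kappa\le1+c_0/\ln^2\Lambda$, then in the experiment \eqref{test} the observer \eqref{obs} ensures
\[
|\hat\theta(t)-\theta|+|\hat x(t)-x(t)|\le\Lambda^{O(1)}e^{-t/(64\Lambda)} .
\]
It has an efficient implementation on this class.
\item[(ii)] Under rETH, for every $\beta$ there is $c_\beta$ such that no observer has exponent $\beta$ on the class $\kappa\le1+c_\beta/\ln^2\Lambda$. Under the same hypothesis, for any function $\omega(\Lambda)\to\infty$, no efficient observer exists for the class $\kappa\le1+\omega(\Lambda)/\ln^2\Lambda$.
\end{enumerate}
\end{theorem}

The proofs of Theorems \ref{th:np} and \ref{th:thr} are given in the Appendix.

\begin{remark}
By Lemma \ref{lem:real}(a), the lower bounds persist when the observer is handed the exact transfer function and the canonical-form state. Therefore further experiments from rest, with richer inputs, do not help. The whole difficulty lies in the passage from the virtual state to the physical one.
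\end{remark}

\begin{remark}
The hard models satisfy Assumptions 1--3 of \cite{GL}. By Lemma \ref{lem:real}(c) they also satisfy its square Jacobian condition (9), and the inverse map used there exists globally. There is no conflict with \cite{GL}, where a factorization of that map is supposed to be known. Under the complexity assumptions of Theorem \ref{th:np}, this supposition cannot be replaced by a general efficient procedure, and the inverse need not have any representation that is cheap to evaluate.
\end{remark}

\section{An Example with an Unconditional Bound}
Many estimators use the model only by evaluating $A(\theta)$, $B(\theta)$ and their derivatives at chosen points of $D_\theta$. Examples are projected gradient laws, extended Kalman filters with projection, and banks of observers. For such estimators a single hidden direction suffices, and no complexity hypothesis is needed.

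For $a\in\{\pm1\}^d$ let
\begin{equation}\label{Fa}
F_a(\theta)=\theta+\Psi_H(\theta;a,\mathbf 1),
\end{equation}
where $\mathbf 1$ is the vector of ones. This map is the identity wherever $|\langle v,a\rangle|\le\delta$. It sends $(a,0)$ to the point $(0,\mathbf 1)$, which does not depend on $a$.

\begin{theorem}\label{th:bb}
For each $\varepsilon>0$ there are $\eta>0$ and, for infinitely many $n$, a finite family of models of order $n$ with the following properties. They have a common affine $A(\theta)$ and a smooth non-affine $B(\theta)$, and satisfy Assumptions 1--3 with $\Lambda=n^{O(1)}$ and $\kappa\le1+\varepsilon$. Any observer that accesses the model only by evaluation, and achieves \eqref{goal} at some $t\ge\Lambda$ with probability at least $2/3$ for every member and every $\theta$, needs at least $e^{\eta n}$ evaluations in the worst case. For $\kappa\le1+O(1/\ln^2n)$ the same holds with $e^{\eta\sqrt n}$ evaluations.
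\end{theorem}

The proof of Theorem \ref{th:bb} is given in the Appendix.

\section{Conclusion and Future Work}
Unless $\mathrm{NP}=\mathrm{RP}$, stability, minimality and global identifiability do not make the physical state of an affinely parameterized system efficiently observable, even for a fixed condition number arbitrarily close to one. Under rETH, the boundary lies at $\kappa-1$ of order $1/\ln^2\Lambda$. Beyond it, an efficient design has to use more than conditioning, for instance a particular structure or a good initial estimate.

The hard models are synthetic, and the bounds concern worst-case parameters. They say nothing about a given low-order plant. It remains open whether a bounded condition number suffices for most parameter values, and which passive network structures admit efficient observers.

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

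\emph{Proof of Lemma \ref{lem:code}.} (i) Write the codeword of $w$ from \textbf{F2} with symbols $\pm1$, and append the same number of symbols $+1$. Call the result $\bar c(w)\in\{\pm1\}^M$. Distinct codewords of \textbf{F2} differ in at least a fraction $\mu$ of their positions, so $0\le\langle\bar c(w),\bar c(w')\rangle\le1-\mu$ for $w\neq w'$. Choose a constant $k\ge16/(\mu\delta^2)$ with $(1-\mu)^k\le\delta^3$, and put $c(w)=\bar c(w)^{\otimes k}$. Then (a) holds.

Let $\langle v,c(w)\rangle\ge\delta/2$. For $I$ uniform in $\{1,\dots,M\}^k$ put $Z(I)=v_Ic(w)_I$, so that $\mathbb EZ\ge\delta/2$. The functions $\mathbb E[Z|I_j]-\mathbb EZ$ are projections of $Z$ onto mutually orthogonal subspaces. Hence, for some $j$, the variance of $\mathbb E[Z|I_j]$ is at most $1/k$.

Draw $k$ independent tuples $I^1,\dots,I^k$ of the other $k-1$ indices, and write $(I^l,i)$ for $I^l$ with $i$ inserted in place $j$. For uniform $i$, the average $k^{-1}\sum_lZ(I^l,i)$ has mean $\mathbb EZ$ and variance at most $2/k$. By Chebyshev's inequality, for some choice of the tuples it is positive for all but a fraction $8/(k\delta^2)\le\mu/2$ of the indices $i$. Whenever it is positive,
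\[
\bar c(w)_i=\sgn\sum_l\epsilon_lv_{(I^l,i)},
\]
where $\epsilon_l\in\{\pm1\}$ is the product of the entries of $\bar c(w)$ over $I^l$. So the first half of $\bar c(w)$ is obtained with at most a fraction $\mu$ of errors, and the decoder of \textbf{F2} returns $w$. Take one guess for each choice of $j$, the tuples and the signs. There are at most $kM^{k^2}2^k$ guesses, each of depth logarithmic in $N$.

(ii) Let $q=2^b$, and identify $\mathbb F_q$ with $\mathbb F_2^b$. View $w$ as a polynomial $Q_w$ of degree less than $r$ over $\mathbb F_q$. Fix $M=r\delta^{-3}$ points of $\mathbb F_q$. This is possible for large $N$, since $\delta^{-3}\le q^{3/4}$. For such a point $a$ and for $z\in\mathbb F_2^b$, put $c(w)_{a,z}=(-1)^{z\cdot Q_w(a)}$. This is the Reed--Solomon code concatenated with the Hadamard code. The number $\langle c(w),c(w')\rangle$ is the fraction of points at which $Q_w=Q_{w'}$, so it is at most $r/M=\delta^3$ for $w\ne w'$.

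The number $\langle v,c(w)\rangle$ is the mean, over $a$, of the Walsh coefficient of the block $v_{a,\cdot}$ at $Q_w(a)$. Call a coefficient heavy if it is at least $\delta/4$. If the mean is at least $\delta/2$, then at least $\delta M/4\ge r$ of these coefficients are heavy. By Parseval's identity, a block has at most $16/\delta^2$ heavy coefficients.

A guess fixes $r$ blocks and, in each of them, the ordinal number of a heavy coefficient. It then interpolates. There are at most $(16r\delta^{-5})^r\le q^6$ guesses for large $N$. Walsh coefficients and ordinal numbers are found by counting, while encoding and interpolation are $\mathbb F_2$-linear. All circuits therefore have depth $O(b)$. \hfill$\square$

\medskip
\emph{Proof of Lemma \ref{lem:bend}.} For nonzero $\sigma,\sigma'$,
\[
|\chi(\sigma)-\chi(\sigma')|^2=(\sigma-\sigma')^2+2\sigma\sigma'\big(1-\cos(\phi(\sigma)-\phi(\sigma'))\big).
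\]
Here $|\phi(\sigma)-\phi(\sigma')|\le O(\lambda)\big|\ln|\sigma/\sigma'|\big|$. The geometric mean does not exceed the logarithmic mean, so $|\sigma\sigma'|\ln^2|\sigma/\sigma'|\le(\sigma-\sigma')^2$. Hence the divided difference $\varkappa$ of $\chi$ at $\sigma,\sigma'$ has modulus $1+O(\lambda^2)$. By continuity this holds for all $\sigma,\sigma'$, with $\varkappa=\chi'(\sigma)$ when they coincide.

Let $G(\zeta)=\zeta+H(\zeta)$. Since $\chi''=O(1/\delta)$ and $|\rho|,|\rho'|\le\delta^2$,
\[
G(\zeta)-G(\zeta')-\varkappa(\zeta-\zeta')=\ii\rho(\chi'(\sigma)-\varkappa)-\ii\rho'(\chi'(\sigma')-\varkappa)=O(\delta|\sigma-\sigma'|).
\]
As $\delta=O(\lambda^2)$, it follows that
\begin{equation}\label{planar}
|G(\zeta)-G(\zeta')|=(1+O(\lambda^2))|\zeta-\zeta'|.
\end{equation}

Call $w$ \emph{active} at $\theta$ if $|\langle v,c(w)\rangle|>\delta$. Only active words contribute to \eqref{F}, and there are fewer than $2/\delta^2$ of them. Indeed, the Gram matrix of $2/\delta^2$ codewords has norm at most $1+2\delta$, so the sum of their squared inner products with $v$ is less than $2$.

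Let $\mathcal A$ be the set of words of $W$ that are active at $\theta$ or $\theta'$, so $|\mathcal A|\le4/\delta^2$. Since $f$ is injective on $W$, the unit vectors
\[
d^{-1/2}(c(w),0),\qquad d^{-1/2}(0,c(f(w))),\qquad w\in\mathcal A,
\]
have a Euclidean Gram matrix within $4\delta$ of the identity. Let $\zeta_w,\zeta_w'$ be the arguments of $H$ in the term of \eqref{F} for $w$. Put $z_w=\zeta_w-\zeta_w'$ and $h_w=H(\zeta_w)-H(\zeta_w')$. Expansion of the square gives
\[
\frac{|F(\theta)-F(\theta')|^2}{d}=\frac{|\theta-\theta'|^2}{d}+\sum_{w\in\mathcal A}\big(|z_w+h_w|^2-|z_w|^2\big)+O(\delta)\sum_{w\in\mathcal A}|h_w|^2 .
\]
By \eqref{planar}, the last two terms are $O(\lambda^2)\sum|z_w|^2$. The Gram bound gives $\sum|z_w|^2\le(1+4\delta)|\theta-\theta'|^2/d$, which proves the first claim. At $\theta_w$ only $w$ is active and $\zeta_w=1$, which proves the second. \hfill$\square$

\medskip
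\emph{Proof of Lemma \ref{lem:poly}.} Products of tame polynomials are tame. Consider a linear combination of $J$ tame polynomials with rational coefficients whose moduli sum to at most $2^k$. If its values lie in $[-1,1]$, it is tame, and the depth grows by $O(1+k+\log J)$: divide the coefficients by $2^k$, add, and then double $k$ times. These two rules are used below without further mention.

\emph{Step 1: a short sum for $F$.} Let $L=4/\delta$, $\nu=2/(L(d+2))$, and
\[
\tau_{kl}=-1+2(l-1)/L+k\nu,\qquad1\le k\le d+1,\quad1\le l\le L.
\]
These thresholds are at distance at least $\nu$ from each other and from $\pm1$. Put $v^{kl}=\sgn(v-\tau_{kl}\mathbf1)$. For fixed $k$, the mean of $v^{kl}$ over $l$ is within $2/L=\delta/2$ of $v$ in each entry. Hence the set
\[
\mathcal L_k=\{w\in W:\ |\langle v^{kl},c(w)\rangle|\ge\delta/2\ \text{ for some }l\}
\]
contains all active words of $W$.

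Apply every guess to every vector $\pm v^{kl}$, $1\le l\le L$, and call the outputs $w_{k1},w_{k2},\dots$. Let $\iota_{kj}=1$ if $w_{kj}\in\mathcal L_k$ and $w_{kj}$ differs from all earlier outputs, and let $\iota_{kj}=0$ otherwise. By Definition \ref{def:code}(b), the flagged outputs list $\mathcal L_k$ without repetition. So, for every $k$,
\begin{equation}\label{short}
F(\theta)=\theta+\sum_j\iota_{kj}\Psi_H(\theta;a_{kj},a'_{kj}),\qquad a_{kj}=c(w_{kj}),\quad a'_{kj}=c(f(w_{kj})).
\end{equation}
The sum has $s^{O(1)}$ terms. The quantities $\iota_{kj},a_{kj},a'_{kj}$ are computed from the bits of the vectors $v^{kl}$ by circuits of depth $O(\log s)$.

\emph{Step 2: polynomial bits.} The cubic $\vartheta(z)=(3z-z^3)/2$ is odd, increases on $[-1,1]$ and fixes $\pm1$. It satisfies $\vartheta(z)\ge11z/8$ on $[0,1/2]$ and $1-\vartheta(z)\le\frac32(1-z)^2$ on $[0,1]$. Let $\vartheta_h$ be its $h$-th iterate. For $|\tau|\le1-\nu/2$ put
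\[
b_\tau(z)=\tfrac12\Big[1+(1-z^{2^h})\,\vartheta_h\big(\tfrac{z-\tau}2\big)+z^{2^h}\vartheta_h(z)\Big].
\]
This polynomial maps $[-1,1]$ into $[0,1]$, and $b_\tau(-1)=0$, $b_\tau(1)=1$.

For a suitable $h=O(\log s)$, it is within $2^{-s}$ of the indicator of $z\ge\tau$ whenever $|z-\tau|\ge\nu/8$. Indeed, if $|z|\le1-\nu/4$, then $z^{2^h}$ is negligible. Otherwise $z$ and $z-\tau$ have the same sign, and both values of $\vartheta_h$ are close to it.

In the circuits of Step 1, replace the input bits by $b_{\tau_{kl}}(v_i)$, AND by multiplication, and NOT by $z\mapsto1-z$. After the affine change from $\{0,1\}$ to $\{\pm1\}$ where needed, this gives tame polynomials $\tilde\iota_{kj},\tilde a_{kj},\tilde a'_{kj}$ of depth $O(\log s)$. Call $k$ \emph{safe} at $v$ if $|v_i-\tau_{kl}|\ge\nu/8$ for all $i,l$. For safe $k$, these polynomials are within $s^{O(1)}2^{-s}$ of the exact values.

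\emph{Step 3: selection of safe indices.} Put
\[
\pi_k(v)=\prod_{i,l}\Big[1-b_{\tau_{kl}-\nu/4}(v_i)\big(1-b_{\tau_{kl}+\nu/4}(v_i)\big)\Big],\qquad\omega_k=\pi_k\prod_{k'<k}(1-\pi_{k'}).
\]
If $k$ is not safe, then $0\le\omega_k\le\pi_k\le2^{1-s}$. Each of the $d$ entries of $v$ is within $3\nu/8$ of at most one threshold. So, for one of the $d+1$ values of $k$, all entries are farther than $3\nu/8$ from all $\tau_{kl}$. For this value, $\pi_k\ge1-dL2^{-s}$. Consequently
\[
1-dL2^{-s}\le\sum_k\omega_k=1-\prod_k(1-\pi_k)\le1 .
\]

\emph{Step 4: approximation of $H$.} Write $H=H_0(\sigma)+\rho H_1(\sigma)$. The first seven derivatives of $H_0$ and $H_1$ are bounded by $s^{O(1)}$. Truncate their Chebyshev series at degree $D=s^{c_1}$, where the absolute constant $c_1$ is chosen below. Round the coefficients to rationals, and adjust the constant term. This gives a polynomial $\tilde H$ with
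\[
|\tilde H-H|\le s^{O(1)}D^{-6},\qquad\tilde H(1)=\ii-1 .
\]
Here and until $c_1$ is fixed, the exponents in $s^{O(1)}$ do not depend on $c_1$. Define
\[
\tilde F(\theta)=\theta+\sum_k\omega_k\sum_j\tilde\iota_{kj}\Psi_{\tilde H}(\theta;\tilde a_{kj},\tilde a'_{kj}).
\]
All arguments of $\tilde H$ lie in the rectangle $|\sigma|\le1$, $|\rho|\le\delta^2$, on which $H$ is $O(1)$-Lipschitz. By \eqref{short} and Steps 2 and 3, for large $s$,
\[
|\tilde F-F|\le s^{O(1)}(D^{-6}+2^{-s})\le s^{O(1)}D^{-6}\quad\text{on }D_\theta .
\]

\emph{Step 5: derivatives.} The degree of $\tilde F$ is at most $s^{O(1)}D$, and $|\tilde F|\le s^{O(1)}$. By Markov's polynomial inequality, its second derivative in any coordinate is at most $s^{O(1)}D^4$ on $D_\theta$. The second derivatives of $F$ are at most $s^{O(1)}$, because fewer than $2/\delta^2$ words are active.

Taylor's formula with step $D^{-5}$ now bounds every first partial derivative of $\tilde F-F$ by $s^{O(1)}/D$. Fix $c_1$ so large that $\|\nabla\tilde F-\nabla F\|\le\delta$. Since $D_\theta$ is convex, $\tilde F-F$ is $\delta$-Lipschitz.

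At $v=c(w)$ all polynomial bits are exact, $\omega_1=1$, the other weights vanish, and $\mathcal L_1=\{w\}$. Together with $\tilde H(1)=H(1)$, this gives $\tilde F(\theta_w)=F(\theta_w)$.

Finally, the Chebyshev polynomial $T_j$ is tame of depth $O(\log D)$ for $j\le D$, because $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-T_1$. Since $|\tilde H|\le4$, the real and imaginary parts of $\tilde H/4$ are tame. So $P=\tilde F/K$ is tame of depth $O(\log s)$ for a suitable $K=s^{O(1)}$. Every step takes time $s^{O(1)}$. \hfill$\square$

\medskip
\emph{Proof of Lemma \ref{lem:real}.} \emph{Step 1: a fixed chain.} For odd $n$, let $J$ be the $n\times n$ matrix with $1$ on the superdiagonal, $-1$ on the subdiagonal and zeros elsewhere. Put $A_*=J-\frac12e_1e_1\T$. Then
\begin{equation}\label{lyap}
A_*+A_*\T=-e_1e_1\T .
\end{equation}
The eigenvalues $2\ii\cos\frac{k\pi}{n+1}$ of $J$ are separated by $n^{-O(1)}$. The first entries of its unit eigenvectors have modulus $\sqrt{2/(n+1)}\sin\frac{k\pi}{n+1}\ge n^{-O(1)}$. Expanding in these eigenvectors and integrating, we find $T=n^{O(1)}$ such that $\int_0^T(e_1\T e^{Jt}z_0)^2dt\ge|z_0|^2$ for all $z_0$.

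Let $z(t)=e^{A_*t}z_0$. Then $e^{Jt}z_0=z(t)+\frac12\int_0^te^{J(t-\tau)}e_1z_1(\tau)d\tau$. Together with \eqref{lyap}, this gives
\[
|z_0|^2-|z(T)|^2=\int_0^Tz_1^2\,dt\ge(1+T/2)^{-2}|z_0|^2 .
\]
Hence $\|e^{A_*t}\|\le2e^{-t/n^{O(1)}}$. By \eqref{lyap}, both Gramians of $(A_*,e_1,e_1\T)$ equal $I$. Also $-A_*^{-1}e_1=(2,0,2,\dots,0,2)\T$.

Consider now
\begin{equation}\label{virt}
\dot\xi=A_*\xi+bu,\qquad y=e_1\T\xi,\qquad|b-e_1|\le n^{-c_2},
\end{equation}
with a large absolute constant $c_2$. By the decay bound, the controllability Gramian of \eqref{virt} is at least $I/4$. In the experiment \eqref{test},
\begin{equation}\label{steady}
\xi_3(t)\ge1,\qquad|\xi(t)|\le3\sqrt n\qquad\text{for }t\ge n^{O(1)} .
\end{equation}
Since the observability Gramian is $I$, the map from $b$ to the impulse response is an isometry.

\emph{Step 2: a closed path of coordinate changes.} Index the coordinates of $\R^{m+1}$ by $0,\dots,m$, and put $E_{ij}(a)=I+ae_ie_j\T$ for $i\ne j$. For distinct $i,j,k$,
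\[
E_{ij}(a+a')=E_{ij}(a)E_{ij}(a'),\qquad E_{ij}(aa')=E_{ik}(a)E_{kj}(a')E_{ik}(-a)E_{kj}(-a').
\]
As in \cite{BC}, apply these identities recursively to a tame formula of depth $h$ for $P_i$. They express $E_{i0}(P_i)$ as a product of at most $4^h$ factors, each of which is affine in $\theta$ and has an affine inverse.

Every initial segment of this product can be regrouped into at most $3h+1$ matrices $E_{jk}(\pm a)$, where $a$ is the value of a node. Tameness therefore bounds the segment and its inverse by $2^{3h+1}$.

For $z\in\R^m$ write $E(z)=I+\sum_{i\ge1}z_ie_ie_0\T=\prod_{i\ge1}E_{i0}(z_i)$. Let $\Gamma$ be an integer to be chosen. Define $R_1,\dots,R_\ell$ as follows:
\begin{itemize}
\item start with $R_1=R_2=R_4=I$ and $R_3=E(-\Gamma\theta)$;
\item multiply on the right by the above factors, one at a time, until $R_{j_*}=E(P(\theta))$ is reached;
\item retrace these steps to $R_\ell=I$, repeating the last matrix if necessary to make $\ell$ odd.
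\end{itemize}
All matrices $R_j^{-1}R_{j\pm1}$ are affine in $\theta$. For $j\ne3$ we have $\|R_j^{\pm1}\|\le K_1=s^{O(1)}$, where $K_1$ does not depend on $\Gamma$.

\emph{Step 3: the model.} Put $n=(m+1)\ell$, which is odd. Regard the coordinate $i\ell+j$ of $\R^n$ as entry $i$ of layer $j$, for $0\le i\le m$ and $1\le j\le\ell$. Let $R(\theta)$ act on layer $j$ by $R_j$. Define
\[
A(\theta)=R(\theta)^{-1}A_*R(\theta),\qquad B=e_1+\alpha_0e_{j_*},\qquad C=e_1 .
\]
The blocks of $A_*$ between consecutive layers are $\pm I$. Its other nonzero blocks involve only layers $1$ and $\ell$, on which $R$ is the identity. Hence $A(\theta)$ is affine.

The vector $\xi=R(\theta)x$ obeys \eqref{virt} with
\begin{equation}\label{b}
b(\theta)=e_1+\alpha_0e_{j_*}+\alpha_0\sum_{i=1}^mP_i(\theta)e_{i\ell+j_*},
\end{equation}
where we choose $\alpha_0=n^{-c_2-1}$. Thus $\|g_\theta-g_{\theta'}\|=\alpha_0|P(\theta)-P(\theta')|$. Lemmas \ref{lem:bend} and \ref{lem:poly} give \eqref{bilip} with $\kappa=1+O(\lambda^2)$ and $\alpha\ge s^{-O(1)}$.

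Take $\Gamma=\lceil300K_1\sqrt n\,\rceil$. Then $\|R^{\pm1}\|\le s^{O(1)}$, so Assumptions 1 and 3 follow from Step 1 for some $\Lambda=s^{O(1)}$. We take $\Lambda\ge s$ so large that it also bounds the bit length and the matrix norms, and that \eqref{steady} holds for $t\ge\Lambda$.

\emph{Step 4: properties (a)--(c).} We have $P(\theta_w)=(0,c(f(w)))/K$. So the rational system \eqref{virt}, \eqref{b} is known exactly from $f(w)$, and its solution can be computed by Taylor series in polynomial time. The state of the observer canonical form is a linear image of $\xi$, under an efficiently computable matrix that depends only on $(A_*,e_1)$. This proves (a).

For (b), note that $R_3^{-1}=E(\Gamma\theta)$. Therefore $x=R^{-1}\xi$ is the vector $\Gamma\xi_3\theta$, placed in entries $1,\dots,m$ of layer $3$, plus a remainder of norm at most $K_1|\xi|$. By \eqref{steady}, the remainder is at most $0.01\,\Gamma\xi_3$.

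Let $\theta=\theta_w$, and let $\hat v$ consist of entries $1,\dots,d$ of layer $3$ of $\hat x(t)$. Then \eqref{goal} implies
\[
|\hat v-\Gamma\xi_3c(w)|\le0.52\,\Gamma\xi_3\sqrt d .
\]
So $\sgn\hat v$ differs from $c(w)$ in at most $0.52^2d$ entries, and
\begin{equation}\label{corr}
\langle\sgn\hat v,c(w)\rangle\ge0.45 .
\end{equation}
One of the guesses therefore maps $\sgn\hat v$ to $w$.

For (c), the polynomial $e_1\T\operatorname{adj}(zI-A_*)e_k$ is monic of degree $n-k$ in $z$. Hence the numerator coefficients of degrees $n-i\ell-j_*$, $1\le i\le m$, are an invertible triangular affine function of $P(\theta)$. The map $P$ is bi-Lipschitz on $D_\theta$, which gives (c). \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{th:np}.} Fix $\delta$ so small that the condition number in Lemma \ref{lem:real} is at most $1+\varepsilon$, and use the codes of Lemma \ref{lem:code}(i). Their cost may be enlarged polynomially to accommodate the circuits for $W$ and $f$.

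(i) Suppose that an efficient observer exists. Given a 3-CNF formula, apply \textbf{F1}. Let $W$ be the resulting set of solutions and let $f\equiv0$. Membership in $W$ has depth $O(\log N)$. Carry out the construction of Lemma \ref{lem:real}, which needs only these circuits.

Run the observer, for its allotted number of operations, on the data of Lemma \ref{lem:real}(a) for the value $f(w)=0$. Decode its output as in Lemma \ref{lem:real}(b), and accept if the list contains a solution of the formula. An unsatisfiable formula is never accepted. If $|W|=1$, then $f$ is injective on $W$ and the model belongs to the class, so a solution is found with probability at least $2/3$. Repeating the procedure $O(N)$ times shows that $\mathrm{NP}=\mathrm{RP}$.

Conversely, let $\mathrm{NP}=\mathrm{RP}$, and fix a large constant $c_3$. By Assumption 1, finite differences of $\Lambda^{O(1)}$ samples of $y$ give a step function $\hat g$ with $\|\hat g-g_\theta\|\le\Lambda^{-c_3}$. For rational $\theta'\in D_\theta$, the number $\|g_{\theta'}-\hat g\|$ can be computed to accuracy $\Lambda^{-c_3}$ in deterministic polynomial time.

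Finding a point of a grid of mesh $\Lambda^{-O(1)}$ at which the computed value is at most $3\Lambda^{-c_3}$ is thus an NP search problem, and it has a solution. A solution $\theta'$ can be found in randomized polynomial time. By \eqref{bilip}, $|\theta'-\theta|\le5\Lambda^{1-c_3}$.

By Assumption 1 and variation of constants, $x(t)$ is $\Lambda^{O(1)}$-Lipschitz in $\theta$, uniformly in $t$. Assumptions 1 and 3 give $|B(\theta)|\ge\Lambda^{-2}$. Since $x(t)$ tends exponentially to $-A(\theta)^{-1}B(\theta)$,
\begin{equation}\label{xlow}
|x(t)|\ge\Lambda^{-O(1)}\qquad\text{for }t\ge\Lambda^{O(1)} .
\end{equation}
For large $c_3$, simulation of the model with the parameters $\theta'$ achieves \eqref{goal}.

(ii) Take a language in UP, an input length, and a polynomial-size verifier circuit with at most one certificate for each input. Let $W$ consist of the assignments to all inputs and gates of this circuit that describe an accepting computation. Membership in $W$ is a conjunction of local conditions, so it has logarithmic depth. Let $f(w)$ be the problem instance contained in $w$, padded with zeros. Then $f$ is injective on $W$.

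Lemma \ref{lem:real} gives one model for all instances of this length, so one offline string serves all of them. Given an instance, simulate the data, run the observer, decode and verify as in (i). After polynomially many repetitions, some fixed choice of the random bits works for all instances of this length. This gives polynomial-size circuits that find the certificate whenever it exists. For factoring, the certificate is the pair of primes in nondecreasing order, which is verified in polynomial time by \cite{AKS}. \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{th:thr}.} (i) Fix $\hat\theta\ne\theta$ in $D_\theta$, and put $\tilde\theta=\hat\theta-\theta$. Consider the curve in $L^2(0,\infty)$ given by
\[
q(z)=\frac{g_{\hat\theta-z\tilde\theta}-g_{\hat\theta}}{\alpha|\tilde\theta|},\qquad0\le z\le1 .
\]
By \eqref{bilip}, its divided differences have norms in $[1,\kappa]$. Assumption 1 and variation of constants give $\|q''\|\le\Lambda^{O(1)}$.

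Let $q_k=2^kq(2^{-k})$. It is the mean of $q_{k+1}$ and one other divided difference. The parallelogram law therefore gives $\|q_{k+1}-q_k\|^2\le\kappa^2-1$. Hence
\[
\|q'(0)-q(1)\|\le k\sqrt{\kappa^2-1}+2^{-k}\Lambda^{O(1)} .
\]
For a suitable $k=O(\ln\Lambda)$ and a small $c_0$, the right-hand side is at most $1$, and also $\kappa^4\le2$. Both $q'(0)$ and $q(1)$ have norm at least $1$, so their inner product is at least $1/2$. For $V=\int_0^\infty\nabla_\theta g_{\hat\theta}\,(g_{\hat\theta}-g_\theta)\,d\tau$, this and \eqref{bilip} give
\[
\tilde\theta\T V\ge\tfrac12\alpha^2|\tilde\theta|^2,\qquad|V|\le\kappa^2\alpha^2|\tilde\theta| .
\]
It follows that $|\tilde\theta-\gamma V|^2\le(1-\gamma\alpha^2+2\gamma^2\alpha^4)|\tilde\theta|^2\le\frac{15}{16}|\tilde\theta|^2$. The projection is nonexpansive and $\gamma\kappa\alpha\le\Lambda$, so
\begin{equation}\label{contr}
|\tilde\theta(t+1)|\le\tfrac{31}{32}|\tilde\theta(t)|+\Lambda\|\hat g_t-g_\theta\| .
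\end{equation}
By Assumption 1, $\|\hat g_t-g_\theta\|\le\Lambda^{O(1)}e^{-t/\Lambda}$ and $|\hat x(t)-x(t)|\le\Lambda^{O(1)}|\tilde\theta(t)|$. The stated bound follows.

An admissible $\gamma$ can be computed, since $\|\partial g_\theta/\partial\theta_1\|\in[\alpha,\kappa\alpha]$ at every point of $D_\theta$. Quadrature evaluates \eqref{obs} in polynomial time to any fixed inverse polynomial accuracy, and these errors enter \eqref{contr} additively. In view of \eqref{xlow}, the goal \eqref{goal} is reached after polynomially many steps.

(ii) Suppose that an observer has exponent $\beta$. Repeat the reduction of Theorem \ref{th:np}(i) with the codes of Lemma \ref{lem:code}(ii). Isolation adds no variables. So $\ln\Lambda=O(N/r)$, while $\ln(1/\delta)\ge N/(2r^2)$ for large $N$. Consequently, when $|W|=1$,
\[
\kappa\le1+O(\lambda^2)\le1+O(r^2)/\ln^2\Lambda .
\]
The whole reduction runs in time $\Lambda^{O(\beta)}=2^{O(\beta N/r)}$, and the constants do not depend on $r$. Choose $r$ so that this is less than $2^{\sigma_0N}$. Then an observer of exponent $\beta$ on the class with $c_\beta=O(r^2)$ contradicts rETH. Since $\Lambda\ge N$, these models also satisfy $\kappa\le1+\omega(\Lambda)/\ln^2\Lambda$ for large $N$, which gives the last claim. \hfill$\square$

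\medskip
\emph{Proof of Theorem \ref{th:bb}.} In the proof of Lemma \ref{lem:real} take $\ell=5$, $R_3=E(-\Gamma\theta)$, and $R_j=I$ otherwise. Then $n=5(2d+1)$. Keep the definitions of $A(\theta)$ and $C$. With $F_a$ from \eqref{Fa} and $\alpha_0=n^{-c_2-1}$, put
\[
B_a(\theta)=e_1+\alpha_0\sum_{i=1}^m(F_a(\theta))_i\,e_{5i+5}.
\]
The vector $\xi=R(\theta)x$ obeys \eqref{virt} with $b=B_a(\theta)$. The proof of Lemma \ref{lem:bend} applies to the single term in $F_a$. Hence Assumptions 1--3 hold with $\Lambda=n^{O(1)}$ and $\kappa=1+O(\lambda^2)$.

Choose $a$ uniformly at random and let the true parameter be $(a,0)$. The output $y$ does not depend on $a$. Let the observer make at most $Q$ evaluations. Run it on this output, but answer its evaluations as if $F_a$ were the identity, and stop it with an arbitrary estimate if it asks for more than $Q$. The evaluation points and the estimate in this run are independent of $a$.

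By Hoeffding's inequality, with probability at least $1-2Qe^{-\delta^2d/2}$ all evaluation points $(v,p)$ satisfy $|\langle v,a\rangle|<\delta$. In that case the run coincides with the true one. By the argument for \eqref{corr}, success then requires $\langle\sgn\hat v,a\rangle\ge0.45\ge\delta$, which has probability at most $e^{-\delta^2d/2}$. Hence
\[
(2Q+1)e^{-\delta^2d/2}\ge2/3 .
\]
A small fixed $\delta$ gives the first claim. The choice $\delta=1/\lceil d^{1/4}\rceil$ gives the second. \hfill$\square$

\end{document}
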